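# For Atomless α-Cut Bayesians, Universal Immodesty Is Having an Exact Gauge

Claude

*Autonomous unpublished manuscript*

Gordon Belot (2013) objects that a precise Bayesian must be certain that she will converge to the truth, even on problems where she fails on a comeagre set of data streams. Brian Weatherson (2015) answers that an imprecise Bayesian can escape. Her probability functions form a parliament, which is confident of something only when all its members are. Each member is sure of its own eventual success, but all of them can doubt that they will ever have succeeded together.

The members of that parliament hold their seats for life, and this limits its modesty. Since each is sure to end up on the side of the truth, each is sure that the body will not keep returning false verdicts. The only lasting failure it can anticipate is deadlock. But as Weatherson observes, a corporate body has rules of its own, and there is a well-known rule designed to break deadlocks. Fix α strictly between 0 and 1, and seat only those members whose probability for the total evidence is at least α times the supremum over all members. This is *α-cut updating*.¹ Which agents who update this way are certain to find the truth, whatever they investigate?

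My aim is to answer that question for all sets of atomless, countably additive probability functions. The agent is certain of success in every inquiry if and only if her upper probability has an *exact gauge*. Roughly, there must be a way of rescaling upper probabilities, by a function satisfying a doubling condition, so that their sums over partitions stay finite and do not vanish. The criterion does not depend on α. It also characterises when Lévy's zero-one law holds in every inquiry for Dempster's rule of conditioning. Around an atomless prior, χ² balls satisfy it and relative entropy balls do not.

If the members agree that some quantity is uniformly distributed, the result becomes a stark dichotomy. Either the agent is certain to converge to the truth in every inquiry, or there are inquiries in which she is as sure as you like, short of certainty, that she will converge to a falsehood. For a simple family of representors, I will also locate the exact threshold for modesty in the periodicity puzzle that Weatherson discusses.²

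> ¹ See Epstein and Schneider (2007), Cattaneo (2014) and Bradley (2022). The limiting case α = 1 is the maximum likelihood updating of Gilboa and Schmeidler (1993).
>
> ² The closest earlier work I know is as follows. Schervish and Seidenfeld (1990) study the approach to certainty for sets of priors under ordinary conditionalisation. Shafer, Vovk and Takemura (2012) prove a one-sided Lévy law for game-theoretic upper expectations. Petrone, Rousseau and Scricciolo (2014) give sufficient conditions for the consistency of priors chosen by likelihood. I know of no earlier necessary and sufficient condition for the rules studied here. Elga (2016) obtains modesty by giving up countable additivity, which I retain.

## 1 The Problem

Fix a measurable space $\Omega$ of possibilities. Every set I mention is measurable. The agent's *representor* $R$ is a nonempty set of countably additive probability functions on $\Omega$. Her *upper probability* is

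$$u(B)=\sup_{\Pr\in R}\Pr(B).$$

It is monotone and countably subadditive. A set is *null* if its upper probability is 0, and the agent is *certain* of a set if its complement is null. I do not assume that $R$ is convex, closed or dominated, or that its members have the same null sets.

Say that $R$ is *atomless* if all its members are. I will use the standard fact that, conditional on any set of positive probability, an atomless probability function supports a uniformly distributed random variable.

The Bayesian of interest to epistemology has one credal state for all the questions she might investigate, so I will let the question vary. An *inquiry* consists of a measurable map $X$ from $\Omega$ to the infinite sequences of 0s and 1s, together with a hypothesis $p$ of the form $X\in S$, where $S$ is Borel. The agent sees the digits of $X$ one at a time. At a given possibility, $E_n$ is her evidence after $n$ digits, that is, the set of possibilities that agree with this one on those digits. And $T$ is whichever of $p$ and $\neg p$ is true there. She is certain never to receive null evidence, so I will ignore that case.

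Any two evidence propositions in an inquiry are nested or disjoint. So from any collection of them we can extract disjoint ones with the same union, by keeping those that correspond to minimal strings.

Lévy's zero-one law says that, for any countably additive probability function $\mu$ and any inquiry, $\mu(T\mid E_n)\to1$ with $\mu$-probability 1. That is the source of the immodesty Belot complains of. Our problem is to find out how much of it survives in a parliament whose membership depends on the evidence.

## 2 Making the Seats Less Safe

Fix $0<\alpha<1$. Given evidence $E$, a member $\Pr$ is *seated* if $\Pr(E)\ge\alpha\,u(E)$. The agent's new credal state consists of the seated members, conditionalised on $E$. The test is applied afresh to the total evidence, so a member who loses a seat can regain it. Before any evidence arrives, everyone is seated.

The agent is *confident* in a proposition when every seated member gives it conditional probability above 1/2. There are three outcomes to distinguish.

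- She *succeeds* if from some time on she is confident in $T$. This is Weatherson's corporate notion of success.
- She *converges to the truth* if the infimum of $\Pr(T\mid E_n)$ over the seated members tends to 1.
- She is *deceived* if the supremum of $\Pr(T\mid E_n)$ over the seated members tends to 0.³

She is *universally immodest* if, in every inquiry, she is initially certain that she will succeed.

Dempster's (1967) formula updates the upper probability of $q$ to $u(q\wedge E)/u(E)$. It is closely related to our rule.

**Lemma 1.** *Every seated member has $\Pr(q\mid E)\le u(q\wedge E)/(\alpha\,u(E))$. If $c\ge\alpha$ and $u(q\wedge E)>c\,u(E)$, then some seated member has $\Pr(q\mid E)>c$.*

*Proof.* The first claim is immediate. For the second, take a member with $\Pr(q\wedge E)>c\,u(E)$. It is seated, and $\Pr(E)\le u(E)$. ∎

So the danger is that the false part of the evidence keeps as much upper probability as the true part. This can happen when a small region of $\Omega$ contains enough pieces of high upper probability to match, one for one, the pieces needed to cover a large region. To rule that out, we need a rate of exchange between pieces of different sizes.

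A *gauge* is a nondecreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes at 0 and only there, and satisfies $h(2t)\le D\,h(t)$ for some constant $D$. It follows that for each $K$ there is a $D_K$ with $h(Kt)\le D_K\,h(t)$ for all $t$. I will call this property *doubling*. Define the *ceiling* and *floor* of a set $A$ by

$$C_h(A)=\sup\sum_i h(u(B_i)),\qquad F_h(A)=\inf\sum_i h(u(A_i)).$$

The supremum is over finite families of disjoint subsets $B_i$ of $A$. The infimum is over countable covers of $A$ by sets $A_i$. The gauge is **exact** for $R$ if $C_h(\Omega)$ is finite and $F_h(A)>0$ for every non-null $A$.⁴

I will twice need the following observation.

(∗) If $C_h(\Omega)=\infty$ and $\Omega$ is partitioned into $\Omega_1,\dots,\Omega_m$, then some $\Omega_k$ has infinite ceiling.

This holds because $u(B)\le m\max_k u(B\cap\Omega_k)$, and so $h(u(B))\le D_m\sum_k h(u(B\cap\Omega_k))$.

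Here are three examples. In the last two, $\lambda$ is an atomless probability function.

*The linear gauge.* For $h(t)=t$, the floor condition follows from countable subadditivity. The ceiling of $\Omega$ is the supremum of $\sum_i u(B_i)$ over finite partitions, which is known as the *Shtarkov sum* (Shtarkov 1987). So a representor with a finite Shtarkov sum has an exact gauge.

*Power balls.* Fix $q>1$ and $M>1$. Let $R$ contain the probability functions whose density $f$ with respect to $\lambda$ satisfies $\int f^q\,d\lambda\le M$. The case $q=2$ is a χ² ball. Hölder's inequality gives $u(B)\le M^{1/q}\lambda(B)^{1-1/q}$. By the triangle inequality, $R$ contains $(1-s)\lambda+s\lambda(\cdot\mid B)$ for

$$s=\min(1,M^{1/q}-1)\,\lambda(B)^{1-1/q}.$$

So $u(B)$ lies between two positive multiples of $\lambda(B)^{1-1/q}$, and $t^{q/(q-1)}$ is an exact gauge, although the Shtarkov sum is infinite.

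With seats for life, this agent would be badly deadlocked. Once $\lambda(E)$ is small enough, $R$ contains $\lambda$ conditionalised on the complement of any subset of $E$. So if $p\wedge E$ and $\neg p\wedge E$ are both non-null, some member gives $p$ conditional probability 0 and another gives it 1.

*Entropy balls.* Let $R$ contain the functions whose relative entropy from $\lambda$ is at most $r>0$. If $\lambda(B)=1/n$ with $n$ large, convexity shows that $R$ contains the mixture above with $s=r/\log n$. So $C_h(\Omega)\ge n\,h(r/\log n)$. Doubling bounds $h$ from below, near 0, by a positive multiple of a power of $t$. Hence every gauge has infinite ceiling, and none is exact.

> ³ The term is adapted from Gong, Kadane, Schervish, Seidenfeld and Stern (2021), who use it for finitely additive credences.
>
> ⁴ The terminology comes from the theory of Hausdorff measures; see Rogers (1970). Here upper probability plays the role of diameter.

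## 3 Finding the Gauge, Exactly

Call $R$ *exhaustive* if $u(B_i)\to0$ for every sequence of disjoint sets. The first lemma is due to Bartle, Dunford and Schwartz (1955), but the proof is short enough to include.

**Lemma 2.** *If $R$ is exhaustive, there is a countable mixture $\mu$ of its members such that $u(B)\to0$ as $\mu(B)\to0$.*

*Proof.* For each $\varepsilon>0$ there are finitely many members, and an $\eta>0$, such that $u(B)\le\varepsilon$ whenever those members all give $B$ probability at most $\eta$. Otherwise we could successively choose $B_n$ and $\Pr_n$, for $n\ge1$, with $\Pr_n(B_n)>\varepsilon$ and with $\Pr_j(B_n)\le\varepsilon2^{-n}$ for all $j<n$. The disjoint sets $B_n\setminus\bigcup_{m>n}B_m$ would then all have upper probability above $\varepsilon/2$.

Now let $\mu$ give positive weight to all the members obtained for $\varepsilon=1,1/2,1/3,\dots$. ∎

Note that $\mu\le u$, that $\mu$ and $u$ have the same null sets, and that $\mu$ is atomless if $R$ is.

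The next proof, and a later one, use a device I will call *thinning*. Suppose we have a sequence of finite families of sets, and the upper probability of the union of the $j$th family tends to 0. Pass to a subsequence, and write $Z_j$ for the union of all the sets in the families after the $j$th. By countable subadditivity, we can choose the subsequence so that $u(Z_j)$ is below any positive bound determined by the first $j$ families.

**Lemma 3.** *If $R$ has an exact gauge, then in every inquiry $u(\neg T\wedge E_n)/u(E_n)\to0$ outside a null set.*

*Proof.* Let $h$ be exact. A finite ceiling makes $R$ exhaustive, so take $\mu$ from Lemma 2.

Suppose the conclusion fails. Exchanging $p$ and $\neg p$ if necessary, there are $\delta>0$ and a non-null $A\subseteq p$ on which $u(\neg p\wedge E_n)>\delta\,u(E_n)$ infinitely often. By Lévy's law we may assume that $\mu(\neg p\mid E_n)\to0$ throughout $A$.

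For any $\eta>0$, then, $A$ is covered by disjoint evidence propositions $E$ satisfying both

$$u(\neg p\wedge E)>\delta\,u(E)\qquad\text{and}\qquad\mu(\neg p\wedge E)\le\eta\,\mu(E).$$

The sets $\neg p\wedge E$ are disjoint and non-null, and their union has $\mu$-probability at most $\eta$. Also

$$\sum_E h(u(\neg p\wedge E))\ge F_h(A)/D_{1/\delta}>0.$$

So there is a fixed $v>0$ such that we can find finite disjoint families, with unions of arbitrarily small upper probability, over which $h(u(\cdot))$ sums to at least $v$.

Thin a sequence of these families so that $u(Z_j)\le u(B)/2$ for each $B$ in the $j$th, and replace $B$ by $B\setminus Z_j$. All the resulting sets are disjoint, and each family still contributes at least $v/D_2$. So the ceiling is infinite, a contradiction. ∎

The converse takes more work, since we have to produce the gauge. For $0<c<1$, say that an inquiry *stalls at level $c$* if there is a non-null subset of $p$ on which

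$$u(\neg p\wedge E_n)>c\,u(E_n)\quad\text{for all large }n.$$

By Lemma 1, a universally immodest agent has no inquiry that stalls at level $\max(\alpha,1/2)$. I will give two ways of building inquiries that stall. In both, $p$ says that the stream contains infinitely many 1s.

**Lemma 4.** *If $R$ is atomless and not exhaustive, then for each $0<c<1$ some inquiry stalls at level $c$.*

*Proof.* Let $\beta>0$ be the supremum of those $\varepsilon$ for which there are infinitely many disjoint sets of upper probability above $\varepsilon$. Choose $\beta_1<\beta<\beta_2$ with $\beta_1>c\beta_2$, and disjoint sets $B_1,B_2,\dots$ with $u(B_i)>\beta_1$. Fix a member $\Pr$. After dropping finitely many of the $B_i$, we may assume that the complement $A$ of their union has $\Pr(A)>0$.

Define $X$ on $A$ so that it has the fair-coin distribution under $\Pr(\cdot\mid A)$. Change it on a set of $\Pr$-probability 0 so that it contains infinitely many 1s everywhere on $A$. Enumerate the streams with finitely many 1s, and let $X$ be the $i$th of them on $B_i$. Then $p=A$. Every evidence proposition contains some $B_i$, so $u(\neg p\wedge E_n)>\beta_1$ always.

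Only finitely many streams have $u(E_n)>\beta_2$ for all $n$. For an infinite set of such streams would have an accumulation point, and would contain streams that first depart from that point at infinitely many different places. Their initial segments, up to and including the departure, would give infinitely many disjoint sets of upper probability above $\beta_2$.

So $\Pr$-almost everywhere on $A$ we eventually have $c\,u(E_n)\le c\beta_2<\beta_1$. ∎

A *trap* is a finite list of pairs of sets $(A_i,B_i)$, in which the $B_i$ are disjoint. Call the $A_i$ its *targets* and the $B_i$ its *baits*. Its *cost* is $u(\bigcup_i B_i)$. Relative to a probability function $\mu\le u$, its *reach* is $\mu(\bigcup_i A_i)$.

It is a *$c$-trap* if $u(B_i)>c\,u(A_i\cup B_i)$ for every $i$. It has *strength* $K$ if $u(B_i)>K\,u(A_i)$ for every $i$. By subadditivity, a trap of strength $c/(1-c)$ is a $c$-trap.

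**Lemma 5.** *Let $0<c<1$ and $a>0$. Suppose there is a sequence of $c$-traps, each with reach at least $a$, whose costs tend to 0. Then some inquiry stalls at level $c$.*

*If their strengths also tend to infinity, we can arrange that $u(p\wedge E_n)/u(E_n)\to0$ wherever $p$ is true. If the targets of each trap cover $\Omega$, we can arrange in addition that $u(\neg p)$ is below any given $\varepsilon>0$.*

*Proof.* Thin the families of baits, writing $Z_0$ for the union of all the baits that remain. Since the defining inequalities are strict, we can arrange that $u(Z_0)<\min(a/2,\varepsilon)$, and that every pair $(A,B)$ in the $j$th trap satisfies

$$u(B\setminus Z_j)>c\,u(A\cup B\cup Z_j).\tag{1}$$

If the strengths tend to infinity, we can also retain

$$u(B\setminus Z_j)>K_j\,u(A),\qquad K_j\to\infty.\tag{2}$$

Replace each such $B$ by $B\setminus Z_j$, leaving the sets $Z_j$ as they are. Now all the baits are disjoint.

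Let $G$ consist of the possibilities outside $Z_0$ that lie in targets of infinitely many traps. Then $\mu(G)\ge a/2$, and the targets of any tail of the sequence cover $G$.

We build a finitely branching tree of subsets $G_s$ of $G$, with $G$ at the root, treating the nodes in breadth-first order. Give the $m$th node $s$ the next nonempty block of unused traps. Take enough of them that their targets cover all of $G_s$, apart from a set of $\mu$-probability at most $a2^{-m-2}$. If the pairs in this block are $(A_1,B_1),\dots,(A_r,B_r)$, give $s$ the children $s1,\dots,sr$, with

$$G_{si}=(G_s\cap A_i)\setminus(A_1\cup\dots\cup A_{i-1}),\qquad A_{si}=A_i,\qquad B_{si}=B_i.$$

Code the node $s=(i_1,\dots,i_k)$ by the string $0^{i_1}1\cdots0^{i_k}1$, and define $X$ as follows.

- If a possibility lies in $G_s$ for every $s$ along an infinite branch, its stream is the code of that branch.
- If it lies in $G_s$ but in none of its children, or if it lies in $B_s$, its stream is the code of $s$ followed by 0s.
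- Every other possibility has the stream of all 0s.

Then $p$ is true exactly in the first case, and $\mu(p)\ge a/2-a/4>0$. If the targets of each trap cover $\Omega$, nothing is lost at any node, so $\neg p=Z_0$.

Suppose $p$ is true and a 1 has appeared. The digits so far are the code of some node $s$, followed by zero or more 0s. Let $(A_s,B_s)$ come from the $j$th trap. The baits of the proper descendants of $s$ come from later traps. Therefore

$$B_s\subseteq\neg p\wedge E_n,\qquad E_n\subseteq A_s\cup B_s\cup Z_j,\qquad p\wedge E_n\subseteq A_s.$$

By (1), $u(\neg p\wedge E_n)>c\,u(E_n)$. When (2) holds, $u(p\wedge E_n)/u(E_n)<1/K_j$. Finally, $j$ tends to infinity with $n$. ∎

For the next three lemmas, assume that $R$ is atomless and exhaustive, and take $\mu$ from Lemma 2. Call a set *$t$-light* if its upper probability is at most $t$. For $0<\theta<1$ and $t>0$, let $N_\theta(t)$ be the least number of $t$-light sets whose union has $\mu$-probability at least $\theta$. This is finite, because $\Omega$ divides into finitely many sets of arbitrarily small $\mu$-probability.

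Write $N$ for $N_{1/2}$. Our candidate for the gauge is

$$g(t)=1/N(t),\qquad g(0)=0.$$

It is nondecreasing, and positive for $t>0$.

**Lemma 6.** *If $0<t\le1/4$, every set of $\mu$-probability at least $3/4$ contains $N(t)$ disjoint sets of upper probability exactly $t$.*

*Proof.* Any set with upper probability at least $t$ is the top of a chain of subsets along which $\mu$ grows continuously from 0. By subadditivity and Lemma 2, $u$ also grows continuously from 0 along the chain. So some subset has upper probability exactly $t$.

Remove such subsets from the given set, one after another. While fewer than $N(t)$ have been removed, their union has $\mu$-probability below 1/2. What remains has $\mu$-probability, and hence upper probability, above $1/4$. So we can continue. ∎

Say that $R$ *resists $c$-traps* if for every $a>0$ there is an $\eta(a)>0$ such that any $c$-trap whose baits have total $\mu$-probability at most $\eta(a)$ has reach below $a$. By Lemmas 2 and 5, if $R$ does not resist $c$-traps then some inquiry stalls at level $c$.

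**Lemma 7.** *If $R$ resists $c$-traps for some $0<c<1$, then $g$ is a gauge.*

*Proof.* We need to prove doubling. First I claim that for $0<\theta<\theta'<1$ there is an $L$ such that

$$N_\theta(ct)\le L\,N_{\theta'}(t)\quad\text{for all }t>0.\tag{3}$$

Choose an integer $L$ with $1/L\le\eta(\theta'-\theta)$. Take $N_{\theta'}(t)$ disjoint $t$-light sets with total $\mu$-probability at least $\theta'$, and divide each into $L$ parts of equal $\mu$-probability. Whenever one of these sets $A$ has a part with upper probability above $ct$, choose one such part $B$ and form the pair $(A,B)$.

These pairs make a $c$-trap whose baits have total $\mu$-probability at most $1/L$. So its reach is below $\theta'-\theta$. The remaining sets have total $\mu$-probability above $\theta$, and all their parts are $ct$-light. This proves (3).

Choose $m$ with $c^m\le(1-c)/2$, and apply (3) along $m$ steps from $\theta=1/4$ to $\theta'=1/2$. We get a constant $L_1$ with

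$$N_{1/4}\big((1-c)t/2\big)\le L_1N(t)\quad\text{for all }t>0.\tag{4}$$

Next, let $L_2=1/\eta(1/4)$. I claim that

$$N(t)\le L_2\,N_{1/4}\big((1-c)t\big)\quad\text{for }0<t\le1/4.\tag{5}$$

Write $n=N_{1/4}((1-c)t)$, and suppose $N(t)>L_2n$. We may assume $\eta(1/4)\le1$, so $N(t)>n$. Lemma 6 supplies $N(t)$ disjoint sets of upper probability $t$. The $n$ of them with least $\mu$-probability have total $\mu$-probability at most $n/N(t)<\eta(1/4)$. Use these as baits. As targets, use $n$ sets that are $(1-c)t$-light and whose union has $\mu$-probability at least 1/4. Since $t>c(2-c)t$, this is a $c$-trap, contradicting resistance.

By (5) and (4), $N(t/2)\le L_1L_2N(t)$ for $t\le1/2$. For larger $t$, we have $N(t/2)\le N(1/4)\le N(1/4)N(t)$. ∎

**Lemma 8.** *If $g$ is a gauge but is not exact, there is an $a>0$ with the following property. For all $K>0$ and $\eta>0$, some trap has strength $K$, reach at least $a$, and baits of total $\mu$-probability at most $\eta$.*

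*Proof.* Suppose first that the ceiling is infinite. By (∗), some set of $\mu$-probability at most $\eta$ has infinite ceiling. By doubling, it contains disjoint non-null sets $B_1,\dots,B_r$ with

$$\sum_i g(t_i)\ge1,\qquad\text{where }t_i=u(B_i)/(2K).$$

Choose the targets in turn. At step $i$, take $N(t_i)$ sets that are $t_i$-light and whose union has $\mu$-probability at least 1/2. Let $A_i$ be one of these that adds the most $\mu$-probability to the union of the earlier targets.

If the final reach were below 1/4, then at each step the available sets would together add more than 1/4, and so $A_i$ would add more than $g(t_i)/4$. Summing over $i$ gives a contradiction. So we can take $a=1/4$.

Suppose instead that $F_g(A)=0$ for some non-null $A$, and let $a=\mu(A)/2$. We may assume $\eta<\min(1/4,g(1/4))$. By doubling, $A$ has a cover by sets $A_i$ with

$$\sum_i g(t_i)\le\eta,\qquad\text{where }t_i=2K\,u(A_i).$$

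In particular, every $t_i$ is below 1/4. As targets, keep finitely many non-null $A_i$ whose union has $\mu$-probability at least $a$.

Now choose the baits in turn, with $u(B_i)=t_i$ and $\mu(B_i)\le g(t_i)$. This is possible because the earlier baits have total $\mu$-probability at most $\eta<1/4$. By Lemma 6, the complement of their union contains $N(t_i)$ disjoint sets of upper probability $t_i$, and one of those has $\mu$-probability at most $1/N(t_i)$. ∎

**Theorem 9.** *Let $R$ be atomless and let $0<\alpha<1$. The following are equivalent.*

1. *$R$ has an exact gauge.*
2. *In every inquiry, $u(\neg T\wedge E_n)/u(E_n)\to0$ outside a null set.*
3. *In every inquiry, the α-cut agent is certain that she will converge to the truth.*
4. *The α-cut agent is universally immodest.*

*If these fail, there is an inquiry, and a non-null set of possibilities, where $p$ is true but from some time on she is never confident in it. Condition 1 implies the others even if $R$ is not atomless.*

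*Proof.* Lemma 3 takes us from 1 to 2, and Lemma 1 from 2 to 3. Clearly 3 implies 4.

Let $c=\max(\alpha,1/2)$, and suppose no inquiry stalls at level $c$. By Lemma 4, $R$ is exhaustive. By Lemma 5, it resists $c$-traps. By Lemma 7, $g$ is a gauge. If $g$ were not exact, Lemma 8 with $K=c/(1-c)$ would contradict resistance.

So if 1 fails, some inquiry stalls at level $c$. By Lemma 1, there is then a non-null subset of $p$ on which, at every sufficiently late time, some seated member favours $\neg p$. In particular, 4 fails. ∎

So the power balls of section 2 are universally immodest for every α, and the entropy balls are not for any α.

Say that the agent *has a randomiser* if there is a random variable $V:\Omega\to[0,1]$ that is uniformly distributed according to every member. An endless sequence of tosses of a coin that all members agree is fair will supply one. For such agents we can say much more about what failure looks like.⁵

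**Theorem 10.** *Suppose the agent has a randomiser. If her Shtarkov sum is finite, she is certain to converge to the truth in every inquiry. If it is infinite, then for each $\varepsilon>0$ there is an inquiry in which every member gives probability above $1-\varepsilon$ to her being deceived. The same inquiry works for all $0<\alpha<1$.*

*Proof.* If the sum is finite, the linear gauge is exact, and Theorem 9 applies.

Suppose it is infinite, and let $K$ be a positive integer. By (∗), there is an interval $I$ of length $1/K$ such that the set $\{V\in I\}$ has infinite ceiling for the linear gauge. Choose disjoint non-null $B_1,\dots,B_r$ inside that set, with $\sum_i u(B_i)\ge2K$. Cover $[0,1]$ by intervals $I_i$ of length $u(B_i)/(2K)$, and put $A_i=\{V\in I_i\}$.

This trap has strength $K$ and cost at most $1/K$, and its targets cover $\Omega$. Apply Lemma 5, with $c=1/2$ and any member as $\mu$. We get an inquiry with $u(\neg p)<\varepsilon$, in which $u(p\wedge E_n)/u(E_n)\to0$ wherever $p$ is true. By Lemma 1, the agent is deceived throughout $p$. ∎

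One consequence is that the good behaviour of the power balls is fragile. Their Shtarkov sums are infinite, and remain so if we multiply every member by an independent randomiser. The agent who was certain to converge in every inquiry can then be made almost sure that she will be deceived.

> ⁵ The linear case has relatives. Wald (1949) uses integrable suprema to prove the consistency of maximum likelihood estimates, and Bahadur (1958) shows how badly those estimates can fail in general. Blackwell and Dubins (1963) use a non-integrable supremum to make conditional expectations diverge, and my use of baits is in the spirit of their construction. The passage between covering properties and density theorems goes back to Busemann and Feller (1934).

## 4 Objections and Replies

There are three objections to consider. I will state them together, since the answers bear on one another.

**Objection 1.** *The inquiries in section 3 are tailored to the agent, and nothing guarantees that she is evidence-responsive in them. Belot's challenge was to be both responsive and modest about a natural question, such as whether the data are periodic.*

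**Objection 2.** *An exact gauge is a technical device. We wanted to understand the connection between modesty and imprecision, and the theorem does not seem to mention it.*

**Objection 3.** *Expecting to be deceived is not the virtue that anyone was looking for.*

**Reply.** On the first objection, the threshold in Theorem 10 turns up in the periodicity puzzle itself, with no tailoring. Let $\Omega$ be the set of streams, let $p$ say that the stream is periodic, and let $\lambda$ now be the fair-coin measure. Fix positive weights $w_1,w_2,\dots$ that sum to 1. Let $R_w$ consist of all the functions

$$\tfrac12\lambda+\tfrac12\sum_k w_k\nu_k,$$

where $\nu_k$ is any probability function on the $2^k$ streams that repeat a block of length $k$. This agent has precise opinions about the length of the block, and none about its contents. Put $a_k=2^kw_k$. Her Shtarkov sum is $(1+\sum_k a_k)/2$.

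Following Weatherson, call her *evidence-responsive* if every finite string has one extension that would make her confident in $p$, and another that would make her confident in $\neg p$.

**Theorem 11.** *Let the agent have representor $R_w$, and let $0<\alpha<1$. If $\sum_k a_k<\infty$, she is certain to converge to the truth about periodicity. If $\sum_k a_k=\infty$, every member gives probability exactly 1/2 to her failing.*

*If $\sum_k a_k=\infty$ and $a_k\to0$, she is also evidence-responsive. In that case every member gives probability 1/2 to the seated members' credences in $p$ swinging together, infinitely often, arbitrarily close to 0 and arbitrarily close to 1. After any evidence, her lower probability for this remains positive.*

*Proof.* Say that $k$ *fits* a string of length $n$ if some stream repeating a block of length $k$ begins with that string. For the string observed so far, put

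$$b_n=2^n\sum_{k\text{ fits}}w_k.$$

Then $u(E_n)=2^{-n-1}(1+b_n)$, and every member has $\Pr(\neg p\wedge E_n)=2^{-n-1}$. So every seated member satisfies

$$\frac1{1+b_n}\le\Pr(\neg p\mid E_n)\le\frac1{\alpha(1+b_n)}.\tag{6}$$

On any periodic stream $b_n\to\infty$, and she converges to the truth. Conditional on $\neg p$, every member agrees with $\lambda$. It remains to see how $b_n$ behaves under $\lambda$.

Suppose $\sum a_k<\infty$. For each $k$, put mass $w_k$ on every stream repeating a block of length $k$. This gives a finite measure $\nu$ singular to $\lambda$, and $b_n\le\nu(E_n)/\lambda(E_n)$. By the martingale differentiation theorem, that ratio tends to 0 with $\lambda$-probability 1.

Suppose $\sum a_k=\infty$, and fix $K>0$. Let $m_k$ be the least nonnegative integer with $a_k2^{m_k}\ge K$. Discard those $k$ with $m_k>k$. They have $a_k<K2^{-k}$, so the sum of the remaining $a_k$ still diverges. For each remaining $k$, let $Q_k$ be the event that digits $i$ and $i+k$ agree for all $1\le i\le m_k$. On $Q_k$ we have $b_{k+m_k}\ge K$. Also

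$$\lambda(Q_k)=2^{-m_k}\ge\min(1,a_k/(2K)),$$

so these probabilities have infinite sum.

The $Q_k$ are pairwise independent. To see this, take $j<k$, and join two positions by a $j$-edge or a $k$-edge when $Q_j$ or $Q_k$, respectively, requires them to agree. It suffices to show that this graph has no cycle. Since $m_j\le j$ and $m_k\le k$, each position is on at most one edge of each kind, so a cycle would have to alternate. Going up a $k$-edge takes us beyond $k$, and from there a $j$-edge can only lead down, to a position at most $j$. From there a $k$-edge can only lead up. Each pair of steps gains $k-j$, so the path never closes.

The second Borel–Cantelli lemma holds for pairwise independent events (Erdős and Rényi 1959). So infinitely many $Q_k$ occur, with $\lambda$-probability 1.⁶ Since $K$ was arbitrary, $\limsup b_n=\infty$ with $\lambda$-probability 1. By (6), she then fails.

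Now suppose also that $a_k\to0$. The $\lambda$-probability that a given $k<n$ fits the first $n$ digits is $2^{k-n}$. So with probability at least $1-2^{-L}$, no $k<n-L$ fits, and then

$$b_n\le2^{L+1}\sup_{k\ge n-L}a_k.$$

Hence $b_n\to0$ in probability, and $\liminf b_n=0$ with $\lambda$-probability 1. With (6), this gives the swings. After evidence $E_n$, each seated member gives them probability at least $1/(1+b_n)$.

Finally, take any nonempty string. Repeating it makes $b_n$ as large as we like. Alternatively, append many copies of the digit opposite to its first. Then no $k<n$ fits, since one of the positions $1+k,1+2k,\dots$ falls in the appended part. So $b_n\le2\sup_{k\ge n}a_k$, which is as small as we like. By (6), she is evidence-responsive. ∎

The weights $w_k=1/(k2^k\log2)$ satisfy both of the last conditions. So a very simple agent is responsive and modest in the original puzzle, and stays modest whatever she sees. What she anticipates is changing her mind forever, which is the kind of failure Belot had in view.

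On the second objection, an exact gauge is a disguised form of precision.

**Corollary 12.** *If $R$ has an exact gauge $h$, there is a single probability function $\mu$ such that, in every inquiry, the agent is certain that $h(u(E_n))/\mu(E_n)$ will stay bounded away from 0 and from infinity.*

*Proof.* Take $\mu$ from Lemma 2. Suppose the ratio comes arbitrarily close to 0 on a non-null set $A$. For any $\eta>0$, we can cover $A$ by disjoint evidence propositions with ratio at most $\eta$. So $F_h(A)\le\eta$ for every $\eta$, contradicting exactness. Similarly, if the ratio is unbounded on a non-null $A$, then $C_h(\Omega)\ge M\mu(A)$ for every $M$. ∎

So for an atomless parliament that is universally immodest, the best likelihood available to its members is, up to bounded factors, a fixed rescaling of the likelihood assigned by one precise prior. The members may disagree enormously, as those of a χ² ball do, but the standard for keeping a seat is in effect set by a precise Bayesian.⁷

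I largely accept the third objection, and I think it shows why the results matter. One might have hoped to tune the representor and the value of α so as to get a little modesty, with no serious risk of being misled. For an agent with a randomiser, Theorem 10 says that this cannot be done. If there is even one inquiry in which even one of her members doubts that she will succeed, then there is another in which all of them are nearly sure that she will be deceived. Raising or lowering α makes no difference. Someone who wants to break deadlocks by α-cut updating must therefore choose between accepting that exposure and keeping the Shtarkov sum finite. The second choice brings back the immodesty Belot objected to, in every inquiry.

> ⁶ Zero-one laws of this kind for recurrence are known; see Chang, Wu and Wu (2019). I have given a direct argument for the case needed here.
>
> ⁷ Atomlessness cannot simply be dropped from Theorem 9. On the nonnegative integers, take the functions that put $1/\log(n+2)$ on $n$ and the rest on 0, for $n\ge1$. Every point is non-null, and $u$ tends to 0 along any sequence of sets decreasing to the empty set, so condition 2 holds. But every gauge has infinite ceiling.
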